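\documentclass[12pt]{iopart}

\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textit{#1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Av}{\mathop{\mathrm{Av}}\nolimits}

\begin{document}

\title{Franz-Parisi potential and exponential chaos for even-$p$ spin glasses on Erd\H{o}s-R\'enyi hypergraphs in a magnetic field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We locate the global minimum of the Franz-Parisi potential between any two distinct points of the temperature-field plane for the $p$-spin model on sparse Erd\H{o}s-R\'enyi hypergraphs.
We assume that $p$ is even, that the couplings are symmetric and take finitely many values, as in the $\pm J$ model, and that the temperatures and uniform fields are positive.
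The mean degree is arbitrary, and replica symmetry is not assumed.
Up to an exponentially small Gibbs probability, the overlap between the two systems is close to the inner product of two magnetization profiles that are limits of local functions of the disorder.
This proves chaos in temperature and in field with an extensive free energy cost.
We also prove that resampling any diverging, subextensive number of interactions produces disorder chaos.
The results on temperature and disorder hold for random $k$-SAT as well, for every $k\geq 2$ at positive temperature.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
The Franz-Parisi potential (FPP) \cite{FP1995, FP1997} measures the free energy needed to hold a system at a prescribed overlap with an equilibrium reference configuration.
When the reference is equilibrated at another temperature or field, the FPP tests for chaos \cite{FH1986, BM1987, Kondor1989, BFP1997}.
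The strongest form of chaos asserts that the FPP then has a single global minimum.
At equal parameters, in contrast, every overlap between equilibrium states is a global minimum.

For sparse systems, the FPP was computed under the replica symmetric (RS) ansatz by Zdeborov\'a and Krzakala \cite{ZK2010}, and by Ueda and Kabashima \cite{UK2014}, who treated the $\pm J$ $p$-spin model in a uniform field.
Parisi and Rizzo \cite{PR2010} predicted temperature chaos in diluted models from a perturbative replica calculation.
For fully connected models there are rigorous results.
Chen and Panchenko \cite{CP2013} obtained a weak form of temperature chaos for certain mixtures, Panchenko \cite{Pan2016} treated generic even mixtures, and Aronow and Lopatto \cite{AL2026} treated the Sherrington-Kirkpatrick model in zero field.
Disorder chaos is known for that model without and with a field \cite{Cha2009, Chen2013}.
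For diluted models it was proved at large connectivity in \cite{CP2018} and in zero field in \cite{CKS2024}.
We are not aware of an earlier proof of chaos in temperature or in field for a diluted mean-field model in a uniform field.

The purpose of this paper is to give such a proof, in the strong form, for the Hamiltonian of \cite{UK2014} with even $p$ on Erd\H{o}s-R\'enyi hypergraphs.
The case $p=2$ is the Viana-Bray model.
In a field, no symmetry tells us where the minimum of the FPP lies.
The two systems are magnetized in correlated ways, and we must separate the part of the magnetization that they share from the part that is chaotic.
We show that they share exactly the part that can be predicted from finite neighborhoods.
The proof does not use the M\'ezard-Parisi formula \cite{Pan2026, OAI2026} or ultrametricity.

Several ingredients come from earlier work.
Our interpolation is the one used to prove existence of the thermodynamic limit \cite{FL2003, GT2004}.
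The identity (\ref{eq:cross}) is a diluted counterpart of the cross-overlap identities of \cite{CP2013}.
The spectral approach to noise sensitivity follows \cite{BKS1999, Cha2009, CKS2024}, and our count of branching points adapts the argument of Burton and Keane \cite{BK1989}.

Section \ref{sec:model} defines the model and states the results.
In section \ref{sec:local}, we construct the local magnetization.
In section \ref{sec:pendant}, we show that finite trees hanging from the graph act on the two systems as independently adjustable fields.
In section \ref{sec:spectral}, we show that only the local magnetization survives the resampling of a diverging number of interactions.
Section \ref{sec:chaos} combines these facts, and section \ref{sec:conclusion} lists what remains open.

\section{Model setup}
\label{sec:model}
Fix $p\geq 2$, $\alpha>0$, and a symmetric distribution $P(J)$ on a finite subset of $\mathbb{R}\setminus\{0\}$.
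A clause is a tuple $a=(i_1,\ldots,i_p;J)$ of sites in $\{1,\ldots,N\}$ and a coupling, and we write $\sigma_a=\sigma_{i_1}\cdots\sigma_{i_p}$.
The disorder $G$ consists of a Poisson number of clauses with mean $\alpha N$, whose sites are uniform and whose couplings follow $P$, all independently.
For $\sigma\in\{-1,1\}^N$, let
\begin{equation}
 H_h(\sigma) = -\sum_{a\in G} J_a \sigma_a - h\sum_{i=1}^N \sigma_i .
\end{equation}
Let $\mu(\sigma)\propto e^{-\beta H_h(\sigma)}$ and $\mu'(s)\propto e^{-\beta' H_{h'}(s)}$ be two Gibbs measures with the same $G$.
Throughout the paper, $\beta,\beta',h,h'\in(0,\infty)$ and $(\beta,h)\neq(\beta',h')$.
The overlap is $R(\sigma,s)=N^{-1}\sum_i\sigma_is_i$.
The FPP of a set $I$ of overlaps and its Legendre transform are defined at finite $N$ by
\begin{eqnarray}
 -\beta v_N(I) &=& \frac1N \E \sum_s \mu'(s) \log \sum_{\sigma} e^{-\beta H_h(\sigma)}\, \I\{R(\sigma,s)\in I\}, \\
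 -\beta g_N(h_\mathrm{ext}) &=& \frac1N \E \sum_s \mu'(s) \log \sum_{\sigma} e^{-\beta H_h(\sigma)+\beta h_\mathrm{ext} N R(\sigma,s)} .
\end{eqnarray}

The factor graph of a set of clauses has a node for each clause and each covered site, and an edge for each of the $p$ slots of a clause.
The words tree, forest and component refer to this graph.
Distances between sites are counted in clauses, and isomorphisms preserve couplings and slots.
Let $B_r(i)$ be the set of clauses that contain a site at distance less than $r$ from $i$, rooted at $i$.
Let $\mathcal{T}$ be the local limit of $G$, the Galton-Watson tree in which each site has a Poisson number of child clauses with mean $\alpha p$.
A \emph{type} of depth $r$ is a possible value $\tau$ of $B_r$ at the root of $\mathcal{T}$, and $\pi(\tau)$ is its probability.
It is standard that the fraction of sites of $G$ with $B_r(i)=\tau$ tends to $\pi(\tau)$ in probability.
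Put
\begin{equation}
 O_\tau(\sigma)=\sum_{i=1}^N\sigma_i\,\I\{B_r(i)=\tau\}.
\end{equation}
Our first result excludes the coexistence of phases with different local magnetizations.

\begin{theorem}
\label{th:local}
Let $p$ be even. For every type $\tau$ there is a number $a_\tau$ such that
\begin{equation}
 \limsup_{N\to\infty}\frac1N\E\log\mu\left(e^{xO_\tau}\right)=a_\tau x+o(x) \qquad (x\to0).
 \label{eq:U}
\end{equation}
\end{theorem}

As shown in section \ref{sec:local}, (\ref{eq:U}) implies that the limits
\begin{equation}
 m_r(\tau)=\lim_{N\to\infty}\E\left[\mu(\sigma_1)\,|\,B_r(1)=\tau\right], \qquad m(\mathcal{T})=\lim_{r\to\infty}m_r(\mathcal{T})
 \label{eq:m}
\end{equation}
exist, where $m_r(\mathcal{T})$ is evaluated at the depth-$r$ type of the root.
We call $m$ the \emph{local magnetization}.
We define $m_r'$ and $m'$ from $\mu'$ in the same way, and set
\begin{equation}
 q_*=\E\left[m(\mathcal{T})\,m'(\mathcal{T})\right].
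\end{equation}

\begin{theorem}[Chaos in temperature and field]
\label{th:chaos}
Let $p$ be even, let $\beta,\beta',h,h'>0$, and let $(\beta,h)\neq(\beta',h')$.
For every $\varepsilon>0$ there is $c>0$ such that, with probability tending to one,
\begin{equation}
 \mu\otimes\mu'\left(|R-q_*|\geq\varepsilon\right)\leq e^{-cN}.
 \label{eq:main}
\end{equation}
Moreover, $q_*$ is the only global minimum of the FPP, and the Legendre transform has no kink at the origin:
\begin{eqnarray}
 \liminf_{N\to\infty}\left[v_N(\{q:|q-q_*|\geq\varepsilon\})-v_N([-1,1])\right]>0, \label{eq:v}\\
 \limsup_{N\to\infty}\left|g_N(h_\mathrm{ext})-g_N(0)+q_*h_\mathrm{ext}\right|=o(h_\mathrm{ext}). \label{eq:g}
\end{eqnarray}
\end{theorem}

For $0\leq\kappa\leq N$, let $\tilde G$ be obtained from $G$ by deleting each clause with probability $\kappa/N$ and adding a Poisson number of fresh clauses with mean $\alpha\kappa$.

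\begin{theorem}[Disorder chaos]
\label{th:disorder}
Let $p$ be even and $\beta,h>0$. If $\kappa=\kappa_N\to\infty$ and $\kappa_N/N\to0$, then
\begin{equation}
 \E\,\mu_G\otimes\mu_{\tilde G}\left(\left|R-\E\, m(\mathcal{T})^2\right|\right)\to0 .
\end{equation}
\end{theorem}

The condition $\kappa_N\to\infty$ is optimal unless the ordinary overlap already concentrates, since for bounded $\kappa$ we have $\tilde G=G$ with probability bounded away from zero.

The parity of $p$ enters only in theorem \ref{th:local}.
For odd $p$, our proofs give theorems \ref{th:chaos} and \ref{th:disorder} under the hypothesis that (\ref{eq:U}) holds at the parameters involved.
In \ref{ap:sat}, we prove all three theorems for random satisfiability with any clause length.

\section{Local magnetization}
\label{sec:local}
\subsection{Attaching a tree}
Let $\gamma$ be a fixed finite forest.
Giving labels $z$ in $\{1,\ldots,N\}$ to its sites produces a set of clauses $\gamma_z$.
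We write $\Av$ for the average over independent uniform labels.
Two labels coincide with probability $O(1/N)$, and we ignore this event when averaging bounded quantities.
A \emph{copy} of $\gamma$ in $G$ is an injective labeling $z$ together with a choice of clauses of $G$ equal to $\gamma_z$.
A tree with $n$ clauses has $(p-1)n+1$ sites.
Hence, for a tree $\gamma$ and a bounded function $\chi$, the Mecke formula \cite{LP2017} gives
\begin{equation}
 \Av\E\,\chi(G+\gamma_z,z)=\frac{c_\gamma}{N}\,\E\sum_{\mathrm{copies}}\chi(G,z)+O(1/N),
 \label{eq:mecke}
\end{equation}
with $c_\gamma^{-1}=\prod_{a\in\gamma}\alpha P(J_a)$.

We often divide the sites of $\gamma$ into \emph{terminals} and $n_0$ \emph{inner sites}.
Let $\mathcal{I}(G,z)$ be the indicator that all inner labels are isolated in $G$.
Its average over the inner labels tends to $e^{-\alpha pn_0}$ in probability.
When $\mathcal{I}=1$, the inner spins can be summed out.
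Adding $\gamma_z$ then multiplies the Gibbs weight by a positive function $W_\gamma$ of the terminal spins.
The corresponding function at $(\beta',h')$ is denoted by $W'_\gamma$.

Adding one clause $a$ changes $O_\tau$ by at most a constant.
Indeed, if it changes the indicator at $i$, then a site of $a$ is joined to $i$ by a path of fewer than $r$ clauses through sites whose degrees are at most the maximal degree of $\tau$.

\subsection{Absence of phase coexistence}
\begin{pf}[Proof of theorem \ref{th:local}]
Fix $\tau$ of depth $r$, and let
\[
 f_N(x)=\frac1N\E\log\sum_\sigma e^{-\beta H_h(\sigma)+xO_\tau(\sigma)}, \qquad \bar f=\limsup_{N\to\infty} f_N .
\]
These functions are convex and $1$-Lipschitz.
We must show that $f_N(0)$ converges and that $\bar f$ is differentiable at $0$.

\textit{Interpolation.}
Partition $M$ sites into blocks $V$, each with a sign $\epsilon_V$.
Place a Poisson number of clauses with mean $(1-t)\alpha|V|$ inside each block, and a Poisson number with mean $t\alpha M$ on the whole set.
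Add $x\sum_V\epsilon_V\sum_{i\in V}\sigma_i\I\{B_r(i)=\tau\}$ to $-\beta H_h$.
Let $\omega$ be the Gibbs average over independent replicas, and let $\varphi(t,x)$ be the mean of $M^{-1}\log Z$.
For a set $I$ of replica indices, put
\[
 R_{V,I}=\frac1{|V|}\sum_{i\in V}\prod_{l\in I}\sigma_i^l, \qquad R_I=\sum_V\frac{|V|}{M}R_{V,I}.
\]
Adding a clause changes $\log Z$ by $\log\cosh\beta J+\log\omega(1+\sigma_a\tanh\beta J)+O(x)$.
Expanding the logarithm and using the symmetry of $J$, we obtain $\partial_t\varphi=\Delta+O(x)$, where
\begin{equation}
 \Delta(t,x)=\alpha\sum_{n=2,4,\ldots}\frac{\E\tanh^n\beta J}{n}\,
 \E\,\omega\left(\sum_V\frac{|V|}{M}R_{V,\{1,\ldots,n\}}^p-R_{\{1,\ldots,n\}}^p\right).
 \label{eq:Delta}
\end{equation}
Each term is nonnegative because $p$ is even.
With two blocks and $x=0$, this shows that $Nf_N(0)$ is superadditive.
Thus $f_N(0)\to f:=\sup_Nf_N(0)$.

\textit{Joining two phases.}
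Let $2\zeta=\bar f'(0+)-\bar f'(0-)\geq0$.
Given a small $x>0$, choose $N_+,N_-\geq1/x$ with $f_{N_\pm}(\pm x)\geq\bar f(\pm x)-x^2$.
Take $N_-$ blocks of size $N_+$ with sign $+$, and $N_+$ blocks of size $N_-$ with sign $-$.
By convexity of $\bar f$, we have $\varphi(0,x)\geq f+\zeta x-x^2$.
Since $\Delta\geq0$,
\[
 \varphi(t,x)\geq f+\zeta x-x^2-Ctx, \qquad \varphi(t,0)\leq f_M(0)\leq f .
\]
In particular $\varphi(t,x)\leq f+x$, and so $\int_0^{\sqrt x}\Delta(t,x)\,dt\leq Cx$.
Using convexity of $\varphi$ in $x$, we find $t\leq\sqrt x$ such that
\begin{equation}
 \Delta(t,x)\leq C\sqrt x, \qquad \partial_x\varphi(t,x)\geq\zeta-C\sqrt x .
 \label{eq:twophase}
\end{equation}
We consider these systems as $x\to0$.
By (\ref{eq:Delta}) and the strict convexity of $y\mapsto y^p$,
\begin{equation}
 \sum_V\frac{|V|}{M}\,\E\,\omega\left(|R_{V,I}-R_I|\right)\to0 \qquad \mbox{whenever $|I|$ is even}.
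 \label{eq:sync}
\end{equation}

\textit{Cavity computation.}
We have $\partial_x\varphi=\sum_V(|V|/M)\epsilon_Vb_V$, where $b_V$ is the mean of $\omega(\sigma_i)\I\{B_r(i)=\tau\}$ for $i\in V$.
Split $b_V$ according to the type $\tau^+$ of $B_{r+1}(i)$.
With probability $1-o(1)$, this ball is a tree made of clauses placed inside $V$.
Regard the sites of $\tau^+$ at distance $r+1$ as terminals and the others as inner sites.
Applying (\ref{eq:mecke}) within $V$, with the factor $\mathcal{I}$, we find that $\tau^+$ contributes
\begin{equation}
 \pi(\tau^+)\,\Av\E\,\frac{\omega(\hat W_{\tau^+})}{\omega(W_{\tau^+})}+o(1).
 \label{eq:cavity}
\end{equation}
Here the terminals are uniform in $V$, and $\hat W$ is defined like $W$ with the root spin inserted.
The perturbation changes the weights only by a factor $e^{O(x)}$.

Since $W_{\tau^+}$ lies between positive constants, we can replace $1/\omega(W_{\tau^+})$ by a polynomial in $\omega(W_{\tau^+})$, with an arbitrarily small uniform error.
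Write the result using $n$ replicas.
The signs of the last layer of clauses of $\tau^+$ are not recorded in $\tau$, so we can average over them.
For a clause in this layer with inner site $j$ and $\theta=\tanh\beta|J|$, averaging over its sign and its $p-1$ terminals turns $\prod_{l\leq n}(1\pm\theta\sigma_a^l)$ into
\[
 \sum_{|I|\ \mathrm{even}}\theta^{|I|}R_{V,I}^{\,p-1}\prod_{l\in I}\sigma_j^l .
\]
Finitely many $\tau^+$ carry all but an arbitrarily small part of the probability.
Therefore, for each $\varepsilon>0$ there is a polynomial $\mathcal{P}$ in the even multi-overlaps, the same for all blocks, such that
$|b_V-\E\,\omega(\mathcal{P}((R_{V,I})_I))|\leq\varepsilon+o(1)$.
By (\ref{eq:sync}), we may replace $R_{V,I}$ by $R_I$ in $\partial_x\varphi$.
Since $\sum_V|V|\epsilon_V=0$, it follows that $\partial_x\varphi\to0$.
Now (\ref{eq:twophase}) gives $\zeta=0$.
\end{pf}

\subsection{Weakly coupled systems}
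\begin{lemma}
\label{lem:chernoff}
Let $\nu$ be $\mu$, $\mu'$ or $\mu\otimes\mu'$.
Let $O$ be a function of $G$ and the spins, with $|O|\leq N$, that changes by at most a constant when a clause is added.
Suppose that $\limsup_NN^{-1}\E\log\nu(e^{xO})\leq ux+o(x)$ as $x\downarrow0$.
Then for every $\varepsilon>0$ there is $c>0$ such that $\nu(O\geq(u+\varepsilon)N)\leq e^{-cN}$ with probability tending to one.
In particular, $\E\,\nu_N((O/N-u)_+)\to0$ for any random probability measures $\nu_N\leq e^{o(N)}\nu$.
\end{lemma}
\begin{pf}
Adding a clause changes $\log\nu(e^{xO})$ by at most a constant, so its variance is $O(N)$ by the Poincar\'e inequality for Poisson processes \cite{LP2017}.
For a small fixed $x>0$, it is therefore at most $(u+\varepsilon/2)xN$ with probability tending to one.
Markov's inequality gives the claim with $c=\varepsilon x/2$.
\end{pf}

Apply the lemma to $\pm O_\tau$.
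We obtain the first limit in (\ref{eq:m}), with $m_r(\tau)=a_\tau/\pi(\tau)$.
Conditional expectations at successive depths are consistent, so $m_r(\mathcal{T})$ is a bounded martingale and the second limit exists.

From now on, $x_N\to0$ is an arbitrary real sequence, and $N$ may run along a subsequence.
We define
\begin{equation}
 \Phi(G)=\log\sum_{\sigma,s}\exp\left[-\beta H_h(\sigma)-\beta'H_{h'}(s)+x_NNR(\sigma,s)\right],
 \label{eq:Phi}
\end{equation}
and write $\langle\cdot\rangle$ for the corresponding Gibbs average over independent pairs $(\sigma^l,s^l)$.
The law of one pair has density at most $e^{2|x_N|N}$ with respect to $\mu\otimes\mu'$.
Call $n(i)$ a \emph{local weight} of depth $r$ if it depends only on the isomorphism class of $B_r(i)$ and $\sup_N\E\,n(1)^2<\infty$.
By lemma \ref{lem:chernoff} and truncation to finitely many types,
\begin{equation}
 \E\left\langle\left|\frac1N\sum_in(i)\sigma_i-\E\left[n(\mathcal{T})m_r(\mathcal{T})\right]\right|\right\rangle\to0 .
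 \label{eq:local}
\end{equation}
The same holds for $s$ with $m_r'$.

\section{Pendant trees}
\label{sec:pendant}
A \emph{pendant tree} is a tree with a single terminal $i$.
Its weights have the form $W_\gamma\propto e^{K\sigma_i}$ and $W'_\gamma\propto e^{K's_i}$.
Let $\Lambda\subset\mathbb{R}^2$ be the set of all pairs $(K,K')$ obtained in this way.
The next lemma is the only place where we use $(\beta,h)\neq(\beta',h')$.

\begin{lemma}
\label{lem:dense}
The set $\Lambda$ is dense in $\mathbb{R}^2$.
\end{lemma}
\begin{pf}
Gluing two trees at the terminal adds their pairs, and reversing the couplings of the clauses at the terminal negates the pair.
Hence $\Lambda$ is a subgroup.

Fix $J_0>0$ in the support of $P$, and put
\begin{equation}
 \eta=\beta h, \qquad \theta=\tanh(\beta J_0)\tanh^{p-2}\eta\in(0,1).
 \label{eq:theta}
\end{equation}
Define $\eta'$ and $\theta'$ similarly.
A clause with coupling $J_0$, of which $p-2$ sites belong to no other clause, acts on its two remaining sites as $1+\theta\sigma_i\sigma_j$.
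We call it a \emph{link}.
Hanging a pendant tree from the far end of a link shows that $\Lambda$ is preserved by $\Psi(K,K')=(\phi_1(K),\phi_2(K'))$, where
\[
 \phi_1(K)=\tanh^{-1}\left[\theta\tanh(\eta+K)\right]
\]
and $\phi_2$ is defined with $\theta'$ and $\eta'$.
Both coordinates of $\Psi(0)$ are positive.
The points $\Psi(n\Psi(0))\in\Lambda$, $n\geq1$, therefore converge, and both of their coordinates strictly increase.
So $\Lambda$ and its two coordinate projections are not discrete.

Suppose that the closure $\bar\Lambda$ is not $\mathbb{R}^2$.
A proper closed subgroup of $\mathbb{R}^2$ that is not discrete is a discrete family of parallel lines, one of which passes through the origin.
This line is not a coordinate axis, since neither projection is discrete.
It is thus $\{(y,cy):y\in\mathbb{R}\}$ with $c\neq0$.
Its image under $\Psi$ is a connected subset of $\bar\Lambda$, so $\phi_2(cy)-c\phi_1(y)$ is constant.
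Differentiating, we obtain
\begin{equation}
 \frac{\theta'}{1+(1-\theta'^2)\sinh^2(\eta'+cy)}=\frac{\theta}{1+(1-\theta^2)\sinh^2(\eta+y)}
 \label{eq:rigid}
\end{equation}
for all $y$.
The decay rates at infinity give $|c|=1$.
The positions of the maxima then give $c=1$ and $\eta=\eta'$, and their heights give $\theta=\theta'$.
Hence $(\beta,h)=(\beta',h')$, a contradiction.
\end{pf}

\begin{proposition}
\label{prop:cross}
For every sequence $x_N\to0$,
\begin{equation}
 \E\left\langle R(\sigma^1,s^1)-R(\sigma^2,s^1)\right\rangle\to0 .
 \label{eq:cross}
\end{equation}
\end{proposition}
\begin{pf}
For a uniform site $i$, let
\[
 \psi_N(K,K')=\E\frac{\langle s_ie^{K\sigma_i+K's_i}\rangle}{\langle e^{K\sigma_i+K's_i}\rangle}.
\]
Take a pendant tree $\gamma$ with pair $(K,K')$.
Let $n(i)$ count the copies of $\gamma$ with terminal $i$ whose inner sites belong to no other clause.
This is a local weight.
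By (\ref{eq:mecke}),
\[
 \frac{c_\gamma}{N}\,\E\sum_in(i)\langle s_i\rangle=e^{-\alpha pn_0}\psi_N(K,K')+o(1),
\]
since the coupling $x_N$ on the inner sites changes the weights by a factor $1+o(1)$.
By (\ref{eq:local}), the left side has a limit that does not depend on the sequence $x_N$.
Hence $\psi_N-\psi_N^0\to0$ on $\Lambda$, where $\psi_N^0$ is the same function for $x_N=0$.
These functions are uniformly Lipschitz, so the convergence holds on $\mathbb{R}^2$ by lemma \ref{lem:dense}.

For $x_N=0$ the two systems are independent, and $\psi_N^0$ does not depend on $K$.
Thus $\psi_N(K,0)-\psi_N(0,0)\to0$ for every $K$.
Since $\partial_K^2\psi_N$ is uniformly bounded, $\partial_K\psi_N(0,0)\to0$.
This derivative is the left side of (\ref{eq:cross}).
\end{pf}

\section{Spectral analysis of resampling}
\label{sec:spectral}
In this section, $\kappa_N\to\infty$ and $\kappa_N/N\to0$.
Let $(\sigma,s)$ and $(\tilde\sigma,\tilde s)$ be drawn from the coupled measures (\ref{eq:Phi}) of $G$ and $\tilde G$, independently given $(G,\tilde G)$.

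\begin{proposition}
\label{prop:noise}
For every sequence $x_N\to0$, we have $R(\sigma,\tilde s)\to q_*$ and $R(\sigma,\tilde\sigma)\to\E\,m(\mathcal{T})^2$ in probability.
\end{proposition}

The idea is as follows.
In the orthogonal expansion of $\Phi$, only sets of $o(N)$ clauses survive the resampling, and such sets are nearly forests.
A forest has few sites from which three long branches leave.
A nonlocal part of the magnetization that survived would produce many of them, because the free energy of a site is nonlinear in the incoming fields.

\subsection{Orthogonal expansion}
Let $\lambda$ be the intensity measure of the Poisson process $G$.
The clauses containing a given site have $\lambda$-measure at most $\alpha p$.
For a function $f$ of the disorder, put $D_af(G)=f(G+a)-f(G)$.
For a finite multiset $S$ of clauses, put $D_S=\prod_{a\in S}D_a$ and $\hat f(S)=\E D_Sf$.
Then
\begin{equation}
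 f(G+A)=\sum_{A'\subset A}D_{A'}f(G), \qquad \widehat{D_Af}(S)=\hat f(A+S).
 \label{eq:expand}
\end{equation}
We write $\int dS$ for $\sum_{n\geq0}(1/n!)\int\lambda(da_1)\cdots\lambda(da_n)$, and $\|\cdot\|$ for the $L^2$ norm.
Let $\rho=1-\kappa_N/N$ and $Qf(G)=\E[f(\tilde G)\,|\,G]$.
For square integrable $f$ and $g$, the Fock space identity and Mehler's formula \cite[chapters 18 and 20]{LP2017} state that
\begin{equation}
 \E[fg]=\int\hat f(S)\hat g(S)\,dS, \qquad \widehat{Qf}(S)=\rho^{|S|}\hat f(S).
 \label{eq:fock}
\end{equation}

We use three consequences of (\ref{eq:fock}) and of the elementary identity
\[
 \int\sum_{A\subset S}\chi(A,S-A)\,dS=\int\!\!\int\chi(A,S)\,dA\,dS .
\]
First, since $D_a\Phi$ is bounded,
\begin{equation}
 \int|S|\,\hat\Phi(S)^2\,dS=\int\|D_a\Phi\|^2\,\lambda(da)\leq CN .
 \label{eq:influence}
\end{equation}
Second, for any family $\mathcal{H}$ of sets of clauses,
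\begin{equation}
 \int\I\{S\mbox{ contains a member of }\mathcal{H}\}\,\hat f(S)^2\,dS\leq\int_{\mathcal{H}}\|D_Af\|^2\,dA ,
 \label{eq:dom}
\end{equation}
and $\|D_Af\|^2\leq4^{|A|}\|f\|_\infty^2$.
For example, the sets $S$ in which a given site belongs to at least $d$ clauses contribute at most $\varepsilon_d\|f\|_\infty^2$, where $\varepsilon_d=(4\alpha p)^d/d!$.
Third, if $A$ is a fixed tree, $D_Af$ is bounded and $0\leq\chi\leq1$, then as in (\ref{eq:mecke}),
\begin{equation}
 \fl \Av\int\chi(S,z)\hat f(A_z+S)^2\,dS=\frac{c_A}{N}\int\sum_{\mathrm{copies\ of}\ A\ \mathrm{in}\ S}\chi(S-A_z,z)\,\hat f(S)^2\,dS+O(1/N).
 \label{eq:count}
\end{equation}

\begin{lemma}
\label{lem:insens}
For every fixed nonempty forest $A$, we have $\Av\|QD_{A_z}f\|^2\to0$ uniformly over $|f|\leq1$.
\end{lemma}
\begin{pf}
The differences along all components but one can be absorbed into $f$, so assume that $A$ is a tree.
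We have $\|QD_{A_z}f\|^2=\int\rho^{2|S|}\hat f(A_z+S)^2dS$.
By (\ref{eq:dom}) for $D_{A_z}f$, the sets $S$ in which some site of $A_z$ belongs to at least $d$ clauses contribute at most $C\varepsilon_d$.
For the other sets we use (\ref{eq:count}).
At most $C_d|S|$ copies of $A$ in $S$ satisfy the degree restriction.
Their contribution is therefore at most
\[
 \frac{C_d}{N}\int|S|\rho^{2|S|-2|A|}\hat f(S)^2\,dS+O(1/N)\leq\frac{C_d'}{\kappa_N}.
\]
Let $N\to\infty$ and then $d\to\infty$.
\end{pf}

\subsection{Test functions without a local part}
Let $(y,n_r)$ stand for either $(s,m_r')$ or $(\sigma,m_r)$.
Put
\[
 w_i=y_i-n_r(B_r(i)),
\]
with $n_r=0$ when the ball is not a tree.
By (\ref{eq:local}), for every local weight $n$ of depth at most $r$,
\begin{equation}
 \E\left\langle\left|\frac1N\sum_in(i)w_i\right|\right\rangle\to0 .
 \label{eq:orth}
\end{equation}
Fix a forest $\gamma$ with $k$ terminals, whose labels are $z_1,\ldots,z_k$, and define
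\begin{equation}
 F(G,z)=\mathcal{I}(G,z)\,\langle w_{z_1}\cdots w_{z_k}\rangle .
\end{equation}
Then $|F|\leq2^k$ for every $r$.
We write $\hat F(S;z)$ for the coefficients of $F(\cdot,z)$, and $z'$ for the labels other than $z_1$.

\begin{lemma}
\label{lem:small}
Let $A$ be a rooted tree of depth at most $r$, possibly with no clause.
Let $\mathcal{S}$ be the family of sets $S$ with $|S|\leq\delta N$ in which the component of $z_1$ is a copy of $A$ rooted at $z_1$ and contains no label of $z'$.
There are constants $C_A$ and $\delta_A>0$, independent of $r$, such that for $0<\delta\leq\delta_A$,
\[
 \limsup_{N\to\infty}\Av\int_{\mathcal{S}}\rho^{2|S|}\hat F(S;z)^2\,dS\leq C_A\delta .
\]
\end{lemma}
\begin{pf}
Fix $z'$; all estimates are uniform in it.
Let $u$ be a labeling of $A$ with root label $u_o$.
For $A'\subset A$, put
\[
 F_{A'}(G)=\Av_uF(G+A'_u,(u_o,z')).
\]
We first show that $\|QF_{A'}\|\to0$.
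Let $A_0$ be the component of the root in $A'$.
Then $F_{A'}(G)=\Av_uF_{A_0}(G+(A'-A_0)_u)$.
By (\ref{eq:expand}) and lemma \ref{lem:insens}, $\|QF_{A'}-QF_{A_0}\|\to0$.
For the same reason, the bounded function $g=Q^2F_{A_0}$ satisfies $\Av_u\|g(\cdot+A_{0,u})-g\|\to0$.
Here we used $D_SQ=\rho^{|S|}QD_S$.
Let $n(i)$ be the number of copies of $A_0$ rooted at $i$, a local weight of depth $r$.
By (\ref{eq:mecke}),
\begin{eqnarray*}
 \|QF_{A_0}\|^2&=&\E[F_{A_0}g]\\
 &=&\Av_u\E\left[F(G+A_{0,u},(u_o,z'))\,g(G+A_{0,u})\right]+o(1)\\
 &=&c_{A_0}\,\E\left[g(G)\frac1N\sum_in(i)F(G,(i,z'))\right]+o(1).
\end{eqnarray*}
The last expectation tends to zero by (\ref{eq:orth}).

Put $\bar F=\sum_{A'\subset A}(-1)^{|A|-|A'|}F_{A'}$, so that $\|Q\bar F\|\to0$.
Its coefficient at $S_0$ is $\Av_u\xi(u,S_0)$, where
\[
 \xi(u,S_0)=\hat F(A_u+S_0;(u_o,z')).
\]
Call $u$ good if it is injective and avoids $z'$ and the sites of $S_0$.
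By invariance under permutations of the sites, $\xi(u,S_0)$ has the same value $\xi_0(S_0)$ for all good $u$.
If $|S_0|\leq\delta N$ and $N$ is large, the fraction of $u$ that are not good is at most $C\delta\leq1/2$.
The Cauchy-Schwarz inequality then gives
\[
 \xi_0(S_0)^2\leq8\left[\Av_u\xi(u,S_0)\right]^2+8C\delta\,\Av_u\xi(u,S_0)^2 .
\]
Every $S\in\mathcal{S}$ has the form $A_u+S_0$ with $u$ good, and the copies of $A$ with a given root have bounded total measure.
Also, $\int\xi(u,S_0)^2dS_0\leq4^{|A|+k}$ by (\ref{eq:fock}).
The integral in the lemma is therefore at most
\[
 C\int_{|S_0|\leq\delta N}\rho^{2|S_0|}\xi_0(S_0)^2\,dS_0\leq C_A\left(\|Q\bar F\|^2+\delta\right),
\]
which proves the claim.
\end{pf}

\subsection{Branching points}
Let $t_L(S)$ be the number of sites from which the factor graph of $S$ has three nonbacktracking walks of $L$ edges with distinct first edges.
Call a set $A$ of clauses \emph{dense} if $|A|\leq2\delta N$ and $A$ covers fewer than $(p-1-1/L)|A|$ sites.
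In \ref{ap:count}, we prove two counting estimates.
If $|S|\leq2\delta N$ and $S$ has no dense subset, then
\begin{equation}
 t_L(S)\leq(2p+4)|S|/L .
 \label{eq:trif}
\end{equation}
If $\delta$ is small enough in terms of $L$, then
\begin{equation}
 \int_{\mathrm{dense}}4^{|A|}\,dA\to0 .
 \label{eq:sparse}
\end{equation}

\begin{lemma}
\label{lem:branch}
Suppose that $\gamma$ is either
(i) a union of two disjoint pendant trees, or
(ii) a tree with four terminals that are joined to a central inner site by paths meeting only at that site.
Then
\[
 \lim_{r\to\infty}\limsup_{N\to\infty}\left|\Av\E\left[\left(\Phi(G+\gamma_z)-\Phi(G)\right)F(\tilde G,z)\right]\right|=0 .
\]
\end{lemma}
\begin{pf}
By (\ref{eq:expand}), it suffices to treat $\Av\E[D_{A_z}\Phi\cdot QF]$ for each nonempty $A\subset\gamma$.
The function $D_{A_z}\Phi$ is bounded.
If $A$ misses a terminal, we average $F$ over the label of that terminal and apply (\ref{eq:orth}) with $n=1$.
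If $A$ is disconnected, write $A=A_1+A_2$ with $A_1$ a component.
We move $Q$ to the first factor and apply lemma \ref{lem:insens} to $A_1$ and the bounded function $D_{A_2}\Phi$.

There remains a connected $A$ in case (ii) that contains the four paths.
By (\ref{eq:fock}), we must estimate
\[
 \Av\int\hat\Phi(A_z+S)\,\rho^{|S|}\hat F(S;z)\,dS .
\]
For a family of sets $S$, call the averaged integrals of $\hat\Phi(A_z+S)^2$ and $\rho^{2|S|}\hat F(S;z)^2$ over it its $\Phi$-mass and $F$-mass.
Both total masses are bounded uniformly in $r$ and $N$.
By the Cauchy-Schwarz inequality, it suffices to cover all $S$ by four families, each of which has one small mass.
Call a terminal \emph{deep} if a nonbacktracking walk of $L$ edges in the factor graph of $S$ starts from it.

(a) \textit{$|S|>\delta N$.}
The $F$-mass is at most $Ce^{-2\delta\kappa_N}\to0$.

(b) \textit{Some site of $A_z$ belongs to at least $d$ clauses of $S$.}
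The $F$-mass is at most $C\varepsilon_d$.

(c) \textit{Neither (a) nor (b) holds, and $z_1,z_2,z_3$ are deep.}
The central site is then counted by $t_L(A_z+S)$.
Under the degree restriction, a given site is the center of at most $C_d$ copies of $A$.
By (\ref{eq:count}), the $\Phi$-mass is at most
\[
 \frac{C_d}{N}\int_{|S|\leq2\delta N}t_L(S)\,\hat\Phi(S)^2\,dS+o(1).
\]
The sets without a dense subset contribute at most $C_d'/L$, by (\ref{eq:trif}) and (\ref{eq:influence}).
For the other sets we use $t_L\leq N$, (\ref{eq:dom}), and $\|D_{A'}\Phi\|^2\leq C4^{|A'|}$ for nonempty $A'$.
By (\ref{eq:sparse}), they contribute $o(1)$ if $\delta$ is small.

(d) \textit{$|S|\leq\delta N$ and one of $z_1,z_2,z_3$, say $z_1$, is not deep.}
The component of $z_1$ in $S$ is then a tree of depth less than $L$.
We apply (\ref{eq:dom}) twice.
Taking for $\mathcal{H}$ the paths of at most $L$ clauses from $z_1$ to another label shows that the components containing a label of $z'$ have $F$-mass $O(1/N)$.
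Taking the paths of at most $L$ clauses from $z_1$ followed by $d'$ clauses at the last site shows that the components with a degree above $d'$ have $F$-mass at most $C_L\varepsilon_{d'}$.
Only finitely many rooted trees remain.
For $r\geq L$ and small $\delta$, their $F$-mass is at most $C_{L,d'}\delta+o(1)$ by lemma \ref{lem:small}.

No constant above depends on $r$.
Choosing $d$, $L$, $d'$ and $\delta$ in this order makes all four bounds as small as we wish for every $r\geq L$.
\end{pf}

\subsection{Overlap after resampling}
\begin{pf}[Proof of proposition \ref{prop:noise}]
Call a positive function $W$ of $k$ spins \emph{realizable} if, for every $\varepsilon>0$, there is a forest $\gamma$ as in lemma \ref{lem:branch} for which $\log W_\gamma-\log W$ and $\log W_\gamma'$ are each within $\varepsilon$ of a constant.
For such a forest, on the event $\mathcal{I}(G,z)=1$,
\[
 \left|\Phi(G+\gamma_z)-\Phi(G)-\log\langle W(\sigma_{z_1},\ldots,\sigma_{z_k})\rangle-\mathrm{const}\right|\leq2\varepsilon+o(1).
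\]
We insert this into lemma \ref{lem:branch}.
Since $\kappa_N/N\to0$, we have $\mathcal{I}(G,z)=\mathcal{I}(\tilde G,z)$ with probability $1-o(1)$.
The constant contributes $o(1)$ by (\ref{eq:orth}).
The average over the inner labels multiplies both the main term and the error $2\varepsilon$ by $e^{-\alpha pn_0}$, and we divide by this factor.
As $\varepsilon$ is arbitrary, every realizable $W$ satisfies
\begin{equation}
 \lim_{r\to\infty}\limsup_{N\to\infty}\left|\Av\E\left[\log\langle W\rangle\,\langle w_{z_1}\cdots w_{z_k}\rangle_{\tilde G}\right]\right|=0 .
 \label{eq:real}
\end{equation}

Let $\epsilon_l=\pm1$ and $t=\theta^n$, with $n\geq2$ and $\theta$ as in (\ref{eq:theta}).
We claim that
\[
 W_2=\prod_{l=1}^2(1+t\epsilon_l\sigma_{z_l}), \qquad
 W_4=\frac12\sum_{\sigma_0=\pm1}\prod_{l=1}^4(1+t\epsilon_l\sigma_0\sigma_{z_l})
\]
are realizable.
For $W_2$ this follows directly from lemma \ref{lem:dense}.
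For $W_4$, join a central site to four terminals by paths of $n$ links, giving the sign $\epsilon_l$ to the link at the central end of the $l$th path.
By lemma \ref{lem:dense}, pendant trees can add approximately any pair of fields at each site.
In the first system, we cancel the field $\eta$ at the center and at the intermediate sites, and add no field at the terminals.
This gives $W_4$.
In the second system, we put a very large positive field on the intermediate sites.
Each terminal then receives approximately the factor $1+\theta's_{z_l}$, which we cancel with the field $-\tanh^{-1}\theta'$.
This proves the claim.

Write $\sigma_{12}=\sigma_{z_1}\sigma_{z_2}$, and so on.
The coefficient of $\epsilon_1\epsilon_2$ in $\log\langle W_2\rangle$ is
\[
 t^2\left[\langle\sigma_{12}\rangle-\langle\sigma_{z_1}\rangle\langle\sigma_{z_2}\rangle\right]+O(t^3),
\]
and the coefficient of $\epsilon_1\epsilon_2\epsilon_3\epsilon_4$ in $\log\langle W_4\rangle$ is
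\[
 t^4\left[\langle\sigma_{1234}\rangle-\langle\sigma_{12}\rangle\langle\sigma_{34}\rangle-\langle\sigma_{13}\rangle\langle\sigma_{24}\rangle-\langle\sigma_{14}\rangle\langle\sigma_{23}\rangle\right]+O(t^6).
\]
The implied constants are absolute.
Let $\tilde w$ be the vector $w$ of the sample from $\tilde G$, and put $X=N^{-1}\sum_i\sigma_i\tilde w_i$.
Below, $\langle\cdot\rangle$ averages over $\sigma$ at fixed $\tilde w$, and $\E$ includes the average over $\tilde w$.
We substitute the two coefficients into (\ref{eq:real}), divide by $t^2$ and $t^4$ respectively, and let $n\to\infty$.
It follows that
\[
 \E\left[\langle X^2\rangle-\langle X\rangle^2\right] \qquad\mbox{and}\qquad \E\left[\langle X^4\rangle-3\langle X^2\rangle^2\right]
\]
both tend to zero as $N\to\infty$ and then $r\to\infty$.
Since $|X|\leq2$, we have $\langle X^4\rangle-\langle X^2\rangle^2\leq16(\langle X^2\rangle-\langle X\rangle^2)$.
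The identity
\[
 2\langle X^4\rangle=3\left[\langle X^4\rangle-\langle X^2\rangle^2\right]-\left[\langle X^4\rangle-3\langle X^2\rangle^2\right]
\]
now shows that $\E\langle X^4\rangle\to0$ in the same double limit.

For fixed $r$, the balls $B_r(i)$ in $G$ and $\tilde G$ differ at $o(N)$ sites on average.
By (\ref{eq:local}), we therefore have $X=R(\sigma,\tilde y)-\E[m_r(\mathcal{T})n_r(\mathcal{T})]+o(1)$ in probability.
Letting $r\to\infty$ completes the proof.
\end{pf}

\section{Minimum of the Franz-Parisi potential}
\label{sec:chaos}
\begin{pf}[Proof of theorem \ref{th:disorder}]
Choose any auxiliary $(\beta',h')\neq(\beta,h)$, and apply proposition \ref{prop:noise} with $x_N=0$ and $y=\sigma$.
This case uses (\ref{eq:U}) only at $(\beta,h)$.
\end{pf}

\begin{pf}[Proof of theorem \ref{th:chaos}]
Let
\[
 \Gamma_N(x)=\frac1N\E\log\mu\otimes\mu'\left(e^{xNR}\right), \qquad \Gamma=\limsup_{N\to\infty}\Gamma_N .
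\]
These convex functions vanish at $0$.
Let $u_+$ and $u_-$ be the right and left derivatives of $\Gamma$ at $0$.
We show that $u_+=q_*$.

Choose a subsequence of $N$ and positive numbers $x_N\to0$ such that $\Gamma_N(x_N)\geq u_+x_N-x_N^2$, and use them in (\ref{eq:Phi}).
By convexity,
\[
 \E\langle R(\sigma^1,s^1)\rangle=\Gamma_N'(x_N)\geq u_+-x_N .
\]
Proposition \ref{prop:cross} then gives $\liminf\E\langle R(\sigma^2,s^1)\rangle\geq u_+$.
On the other hand, the law of $(\sigma^2,s^1)$ has density at most $e^{4x_NN}$ with respect to $\mu\otimes\mu'$.
Lemma \ref{lem:chernoff} with $O=NR$ gives $\E\langle(R(\sigma^2,s^1)-u_+)_+\rangle\to0$.
Together, these bounds imply
\begin{equation}
 \E\left\langle\left|R(\sigma^2,s^1)-u_+\right|\right\rangle\to0 .
 \label{eq:frozen}
\end{equation}

Fix $\kappa$.
The number $n$ of clauses deleted or added in passing from $G$ to $\tilde G$ has mean $2\alpha\kappa$.
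The coupled measure of $\tilde G$ has density at most $e^{Cn}$ with respect to that of $G$.
Thus (\ref{eq:frozen}) implies that $R(\sigma,\tilde s)\to u_+$ in probability for every fixed $\kappa$.
By a diagonal argument, the same holds for some $\kappa_N\to\infty$ with $\kappa_N/N\to0$.
Proposition \ref{prop:noise} now gives $u_+=q_*$.
The same argument with negative $x_N$ and $O=-NR$ gives $u_-=q_*$.

We have shown that $\Gamma(x)=q_*x+o(x)$.
Lemma \ref{lem:chernoff} yields (\ref{eq:main}).
By Jensen's inequality, the quantity $\sum_s\mu'(s)\log\mu(|R(\cdot,s)-q_*|\geq\varepsilon)$ is at most $-cN$ whenever (\ref{eq:main}) holds.
It is never positive, so (\ref{eq:v}) follows.
Jensen's inequality also gives
\[
 \beta h_\mathrm{ext}\,\E\,\mu\otimes\mu'(R)\leq-\beta\left[g_N(h_\mathrm{ext})-g_N(0)\right]\leq\Gamma_N(\beta h_\mathrm{ext}),
\]
which proves (\ref{eq:g}).
\end{pf}

\section{Conclusion}
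\label{sec:conclusion}
For even $p$, finitely supported symmetric couplings, and positive temperatures and fields, we proved that the FPP on Erd\H{o}s-R\'enyi hypergraphs has a single global minimum whenever the parameters of the two systems differ.
The minimum lies at the overlap of the two local magnetizations, whatever the pattern of replica symmetry breaking.
Every other overlap has an extensive free energy cost.
Resampling any diverging, subextensive number of clauses also brings the overlap to its local value.

The proof gives no explicit value of the rate $c$, and it does not address the secondary minima that describe metastable states.
It uses leaves, so it does not cover the regular graphs on which \cite{UK2014} concentrates.
We have not treated the $p$-spin model in zero field or with continuous couplings.
For odd $p$, the one missing step is the absence of phase coexistence (\ref{eq:U}).

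\appendix

\section{Derivation of (\ref{eq:trif}) and (\ref{eq:sparse})}
\label{ap:count}
Let $|S|\leq2\delta N$, and suppose that $S$ has no dense subset.
Let $Y_0$ be its factor graph, and obtain $Y_{j+1}$ from $Y_j$ by deleting all nodes of degree at most one.
The graph $Y_0$ has at most $(p+1)|S|$ nodes.
Hence, for some $j<L$, the number $\ell$ of nodes of degree at most one in $Y_j$ is at most $(p+1)|S|/L$.

Consider a site counted by $t_L(S)$.
By induction on $j$, the first $L-j$ edges of each of its three walks belong to $Y_j$.
The site therefore has degree at least three in $Y_j$.
Let $e$ be the number of edges of $Y_j$ minus its number of nodes.
Summing the degree minus two over all nodes gives $t_L(S)\leq2\ell+2e$.

Let $A$ be the set of clauses that remain in $Y_j$.
Discarding the isolated sites of $Y_j$ and restoring all slots of these clauses does not decrease $e$.
Thus $e$ is at most $(p-1)|A|$ minus the number of sites covered by $A$.
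Since $A$ is not dense, $e\leq|S|/L$.
This proves (\ref{eq:trif}).

Next, consider a dense set of $n$ clauses.
At least $n+e_n$ of its $pn$ site indices repeat an earlier index, where $e_n=\lfloor n/L\rfloor+1$.
Assume $2p\delta<1$.
For independent uniform indices, this event has probability at most $2^{pn}(pn/N)^{n+e_n}$.
Consequently,
\[
 \fl \int_{\mathrm{dense}}4^{|A|}\,dA\leq\sum_{1\leq n\leq2\delta N}\frac{(4\alpha N)^n}{n!}\,2^{pn}\left(\frac{pn}{N}\right)^{n+e_n}
 \leq\sum_{1\leq n\leq2\delta N}C^n\left(\frac{pn}{N}\right)^{e_n},
\]
where $C$ depends only on $\alpha$ and $p$.
Each term tends to zero.
If $C(2p\delta)^{1/L}\leq1/2$, the $n$th term is at most $2^{-n}$, and dominated convergence gives (\ref{eq:sparse}).

\section{Random satisfiability}
\label{ap:sat}
In the random $p$-SAT model, a clause carries a uniform vector $\epsilon\in\{-1,1\}^p$ in place of $J$.
There is no field, and the Hamiltonian is
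\[
 H(\sigma)=\sum_{a\in G}\chi_a(\sigma), \qquad \chi_a(\sigma)=\prod_{j=1}^p\frac{1+\epsilon_j\sigma_{i_j}}{2}.
\]

\begin{theorem}
For random $p$-SAT with any $p\geq2$, any $\alpha>0$, and distinct $\beta,\beta'\in(0,\infty)$, the conclusions of theorems \ref{th:local}, \ref{th:chaos} and \ref{th:disorder} hold.
\end{theorem}
\begin{pf}
The form of the interaction was used in three places.

\textit{Theorem \ref{th:local}.}
The weight of a clause is $1-b\chi_a$ with $b=1-e^{-\beta}$.
For every set $I$ of replicas, redefine
\[
 R_{V,I}=\frac1{2|V|}\sum_{i\in V}\sum_{\epsilon=\pm1}\prod_{l\in I}\frac{1+\epsilon\sigma_i^l}{2}\in[0,1].
\]
Then (\ref{eq:Delta}) holds with a sum over all $n\geq1$ and coefficients $b^n/n$.
The function $y^p$ is strictly convex on $[0,1]$, so $\Delta\geq0$ and (\ref{eq:sync}) holds for all $I$.
In (\ref{eq:cavity}), average a clause of the last layer over its terminals and their signs.
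If its inner site is $j$, with sign $\epsilon$, the result is
\[
 \sum_I(-b)^{|I|}R_{V,I}^{\,p-1}\prod_{l\in I}\frac{1+\epsilon\sigma_j^l}{2}.
\]
This is again a polynomial in the $R_{V,I}$, and the rest of the proof is unchanged.

\textit{Lemma \ref{lem:dense}.}
Reversing the signs at the terminal negates $(K,K')$, so $\Lambda$ is a group.
Define $\xi>0$ by $e^{-4\xi}=1-2^{2-p}b$.
With suitable signs, a clause with $p-2$ leaves acts on its two other sites as a multiple of $\exp(\xi\sigma_i\sigma_j+\xi\sigma_i-\xi\sigma_j)$.
Hence
\[
 \phi_1(K)=\xi+\tanh^{-1}\left[\theta\tanh(K-\xi)\right], \qquad \theta=\tanh\xi .
\]
This function is positive, bounded and strictly increasing.
If $\Lambda$ were not dense, we would again obtain (\ref{eq:rigid}), now with $\eta=-\xi$ and $\eta'=-\xi'$.
The heights of the maxima would give $\theta=\theta'$ and thus $\beta=\beta'$.

\textit{Realization of $W_4$.}
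Each link is the coupling $1\pm\theta\sigma_i\sigma_j$ together with fields at its two ends.
Pendant trees cancel these fields in both systems, and the same construction applies.
\end{pf}

\end{document}
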